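# Counting the Components of a High-dimensional Gaussian Mixture with Sublinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier methods estimate the order of a Gaussian mixture from a few running averages. We determine how many samples this task requires when only $s$ bits can be kept between samples. The mixture has at most $K$ components in $\mathbb R^D$, with $K\ge3$ fixed and $D$ large. It has identity covariance, means in the unit ball, separation at least $\Delta$ and weights at least $w$, where $\Delta$ and $w$ are below constants depending on $K$. For every $s$ between a logarithm and $D/\log D$, the optimal one-pass sample size is, up to logarithmic factors,

$$\frac1{w^2}\left(\frac{D^2}{s\Delta^4}+\frac{\min\{D,\;D^2/s^2\}^{K-1}}{\Delta^{4K-4}}\right).$$

The formula has a phase transition at $s=\sqrt D$. Above it, random projection followed by streaming PCA is optimal up to logarithmic factors. Below it, a different algorithm is optimal. This algorithm lifts the means to a paraboloid, needs only logarithmic memory, and halves the exponent of $D$ that a constant-dimensional projection must pay. Its sample size is optimal up to a constant factor among one-pass algorithms with $\sqrt D/\log D$ bits, and among $p$-pass algorithms with $D^{1/4}/p$ bits. The lower bounds are unconditional and allow arbitrary computation.

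## 1 Introduction

### 1.1 Background

The Gaussian mixture model describes a population made of several groups. When the groups share a known covariance matrix, whitening reduces the model to

$$x\sim\sum_{i=1}^{K_0}w_i\,\mathcal N(\mu_i,I_D).\tag{1}$$

Most procedures for clustering and parameter estimation take the model order $K_0$ as an input, so estimating it is the first task.

The paper *Learning High-dimensional Gaussian Mixture Models via a Fourier Approach*, cited here as [FA], reads the order from the empirical characteristic function $\psi_n(t)=\frac1n\sum_je^{\iota\langle x_j,t\rangle}$. It identifies the sample size $w^{-2}\Delta^{-(4K-4)}$ for $K$ components with separation $\Delta$ and minimal weight $w$. It handles high dimensions by principal component analysis (PCA). Gassiat & Naulet (2026) showed that, for fixed $K$, the minimax sample size is

$$n\asymp w^{-2}\big(D\Delta^{-4}+\Delta^{-(4K-4)}\big).\tag{2}$$

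See also Liu & Zhang (2026), and Wu & Yang (2020) and Doss et al. (2023) for the mixing distribution.

Fourier measurements are attractive because they can be accumulated in one pass in very little space. PCA is the step that stores $D$-dimensional vectors. To lower its cost, [FA] proposes a Johnson–Lindenstrauss projection to a dimension independent of $D$, and leaves the analysis open. The output is a single integer, so there is no obvious reason to store even one mean. This raises the question of what random projection costs in samples, and whether another small summary does better.

Memory–sample tradeoffs are known for parity learning (Raz (2016)) and for sparse structure (Shamir (2014); Dagan & Shamir (2018); Garg et al. (2026)). They are also known for non-Gaussian component analysis (Dudeja & Hsu (2024); [MST]). The last work treats mixtures whose *unknown* covariance makes them imitate a standard Gaussian. In our problem the covariance is known, and both hypotheses reveal the hidden direction through their second moments. To our knowledge, no tradeoff was known for order selection in (1).

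### 1.2 Problem Setting and Main Contributions

Fix $K\ge3$. Let $\mathcal M$ be the class of mixtures (1) with

$$K_0\le K,\qquad\|\mu_i\|\le1,\qquad\|\mu_i-\mu_j\|\ge\Delta\ \ (i\ne j),\qquad w_i\ge w.$$

Write $L=\log(D/(w\Delta))$. The positive constants $c,C$ depend only on $K$.

**Definition 1.** An *$s$-bit, $p$-pass algorithm* reads i.i.d. samples $x_1,\dots,x_n$ in order, $p$ times, and keeps a state in $\{0,1\}^s$. Each new state is an arbitrary measurable function of the old state, the current sample, the time, and a random seed independent of the data. The output is a function of the final state and the seed. We denote by $n_p^*(s)$ the least $n$ for which such an algorithm outputs $K_0$ with probability at least $2/3$ on every mixture in $\mathcal M$.

For example, an estimator built from $M$ Fourier measurements, each accumulated with $O(L)$ bits, is an $O(ML)$-bit algorithm.

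**Contributions:** Our main result gives the tradeoff from logarithmic to nearly linear memory. Let

$$\Phi(s)=\frac1{w^2}\left(\frac{D^2}{s\Delta^4}+\frac{\min\{D,\;D^2/s^2\}^{K-1}}{\Delta^{4K-4}}\right).$$

**Theorem 1.** *Let $K\ge3$, $D\ge C$ and $\Delta,w\le c$. If $CL\le s\le D/\log D$, then*

$$\frac{c\,\Phi(s)}{(\log D)^{2K-2}}\le n_1^*(s)\le L^C\,\Phi(s).$$

Note that $\Phi(D)$ is the unconstrained rate (2). For fixed $\Delta,w$ and $s=D^x$, there are three regimes.

| Memory exponent | Sample size, up to logarithms |
|---|---|
| $0<x\le\frac12$ | $D^{K-1}$ |
| $\frac12\le x\le\frac{2K-4}{2K-3}$ | $D^{(2K-2)(1-x)}$ |
| $\frac{2K-4}{2K-3}\le x<1$ | $D^{2-x}$ |

For small memory we remove the logarithms and allow many passes.

**Theorem 2.** *Let $K\ge3$, $D\ge C$, $\Delta,w\le c$ and $s\ge CL$. Suppose that either $p=1$ and $s\le\sqrt D/\log D$, or $ps\le D^{1/4}$. Then*

$$n_p^*(s)\asymp\frac{D^{K-1}}{w^2\Delta^{4K-4}}.$$

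We also settle the proposal of [FA]. A data-independent projection to a constant dimension requires at least order $D^{2K-2}/(w^2\Delta^{4K-4})$ samples, whatever is done afterwards (Theorem 3(d)). Using one further number from each sample, its squared norm, lowers $D^{2K-2}$ to the optimal $D^{K-1}$.

### 1.3 Paper Organization and Notations

Section 2 gives the algorithm with logarithmic memory, and Section 3 combines it with PCA. Section 4 states the lower bounds and deduces Theorems 1 and 2. The remaining proofs are in the appendices.

Constants in $O(\cdot)$ and $\asymp$ depend only on $K$, and $c,C$ may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors. We write $\gamma=\mathcal N(0,I_D)$.

## 2 Our Proposal: Model Order Selection via Lifting to a Paraboloid

### 2.1 Algorithm

Let $m_0$ be the least power of two above $800K^2$. By appending independent standard Gaussian coordinates, the algorithms may assume that $D$ is a power of two and $D\ge m_0$. We use the CountSketch embedding, analyzed as in Nelson & Nguyen (2013).

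**Lemma 1.** *Let $m\in[m_0,D]$ be a power of two. There is a random $A\in\mathbb R^{m\times D}$, described by $O(\log D)$ bits and having $D$ nonzero entries, with $AA^{\mathrm T}=(D/m)I_m$. For each subspace of dimension at most $K$, with probability at least $0.99$, all its vectors satisfy*

$$\tfrac12\|\mu\|\le\|A\mu\|\le2\|\mu\|.\tag{3}$$

Such a map preserves distances but multiplies the noise variance by $D/m$. Each degree of a moment of $A\mu$ therefore costs a factor $D/m$ in samples, and counting collinear means needs degree $2K-2$.

The quantity $\|\mu\|^2$ has degree two but costs only one factor of $D$. We therefore take $m=m_0$ and lift the means to

$$z(\mu)=(A\mu,\|\mu\|^2)\in\mathbb R^{m_0+1}.$$

This lifting is classical in computational geometry (Edelsbrunner & Seidel (1986)). No three lifted means are collinear, and we show that moments of degree $K-1$ then suffice.

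For a multi-index $\alpha$, put

$$f_\alpha(\mu)=z(\mu)^\alpha,\qquad\tilde f_\alpha(x)=\mathbb E_{Z\sim\gamma}f_\alpha(x+\iota Z).$$

The function $\tilde f_\alpha$ is a real polynomial in $Ax$ and $\|x\|^2$. Its sample average is a derivative of the Fourier measurement of [FA], namely $f_\alpha(-\iota\nabla_t)\big[e^{\|t\|^2/2}\psi_n(t)\big]$ at $t=0$.

---

**Algorithm 1:** Lifted Model Order Selection

**input:** a stream of samples, and $K,\Delta,w$.

1. Draw $A$ with $m=m_0$, and set $\tau=cw\Delta^{2K-2}$.
2. For each $|\alpha|\le K-1$, accumulate the average $\hat M_\alpha$ of $\tilde f_\alpha(x_j)$, rounding each term to a multiple of $\tau/2$.

**output:** the least $k\le K$ such that some $k$-atomic probability measure on $\mathbb R^{m_0+1}$ has its $\alpha$-th moment within $\tau$ of $\hat M_\alpha$ for all $|\alpha|\le K-1$.

---

The output is found by solving a system of polynomial inequalities whose size depends only on $K$.

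### 2.2 Memory, Time and Sampling Complexity of Algorithm 1

The analysis rests on a covering lemma. It is a quantitative relative of the Cayley–Bacharach theorems (Eisenbud, Green & Harris (1996)).

**Lemma 2.** *Let $k\ge3$, and suppose that no line passes within distance $h$ of three of the points $z_1,\dots,z_k$. Let $y_1,\dots,y_{k-1}$ be arbitrary points. Then for some $i$ there are $k-1$ lines, each farther than $h$ from $z_i$, that cover all the $y_l$ and all the $z_j$ with $j\ne i$.*

**Proposition 1.** *Let $K\ge3$, $D\ge2$ and $\Delta,w\le1$. On every mixture in $\mathcal M$, Algorithm 1 returns $K_0$ with probability at least $0.9$ from*

$$n=O\big(D^{K-1}w^{-2}\Delta^{-(4K-4)}\big)$$

*samples. It keeps $O(L)$ bits, including $A$, and uses $O(D)$ arithmetic operations per sample.*

## 3 PCA-based Dimension Reduction with Limited Memory

With more memory, we project to the largest dimension in which vectors can be stored and perform PCA there. The PCA step is the noisy power method (Mitliagkas et al. (2013); Hardt & Price (2014)). We use it with deflation, so that no spectral gap is needed.

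---

**Algorithm 2:** Projection, PCA and Model Order Selection

**input:** a stream of samples, $K,\Delta,w$, and a power of two $m\in[m_0,D]$.

1. Replace each sample by $y=\sqrt{m/D}\,Ax$. Set $\Delta'=\frac12\Delta\sqrt{m/D}$, $\varepsilon=w\Delta'^2/16$, $N=\lceil CL^4m/\varepsilon^2\rceil$ and $V=\{0\}$.
2. Repeat the following phase $O(L)$ times.
   - Let $Q$ be the projection onto $V^\perp$, and draw a random unit vector $u_0$.
   - For $l<T=O(L)$, average $Q(yy^{\mathrm T}-I)Qu_l$ over $N$ fresh samples, and normalize the result to get $u_{l+1}$.
   - Enlarge $V$ by $u_0,\dots,u_T$.
3. Run Algorithm 1 with separation $\Delta'/2$ on fresh samples projected onto $V$.

**output:** the result of step 3.

---

**Proposition 2.** *Under the assumptions of Proposition 1, Algorithm 2 returns $K_0$ with probability at least $0.8$. It keeps $O(mL^3)$ bits and uses*

$$n\le\frac{L^C}{w^2}\left(\frac{D^2}{m\Delta^4}+\Big(\frac{D}{m\Delta^2}\Big)^{2K-2}\right)$$

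*samples.*

## 4 Lower Bounds and Phase Transition

**Theorem 3.** *Let $K\ge3$, $D\ge C$ and $\Delta,w\le c$.*

*(a) If $1\le s\le D/\log D$, then* $\displaystyle n_1^*(s)\ge\frac c{w^2}\left(\frac D{\Delta^2(\sqrt D+s\log D)}\right)^{2K-2}$.

*(b) If $1\le ps\le\sqrt D$, then* $\displaystyle n_p^*(s)\ge\frac c{w^2}\left(\frac D{\Delta^2(\sqrt D+p^2s^2)}\right)^{2K-2}$.

*(c) If $L\le s\le D/\log D$, then* $\displaystyle n_1^*(s)\ge\frac{cD^2}{w^2\Delta^4\,s\log D}$.

*(d) Suppose an estimator sees the samples only through one data-independent, possibly random, linear map of rank $m\ge1$. To succeed with probability $2/3$ on $\mathcal M$, it needs $n\ge cw^{-2}\big(D/(m\Delta^2)\big)^{2K-2}$, even with unlimited memory.*

All four parts use $K$ against $K-1$ means on a random line, with matching moments as in Wu & Yang (2020). The main estimate, Lemma 4, bounds what an arbitrary $s$-bit summary of a sample retains about a random direction. In part (a), the term $\sqrt D$ comes from the norm of the sample and the term $s\log D$ from its direction.

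For part (c), we follow the dependence of the state on the hidden direction, one Hermite degree at a time. Tracking a streaming algorithm level by level is an idea of Kapralov & Krachun (2019), who used Fourier $\ell_1$ norms for MAX-CUT. We use quadratic weights, which can only decrease when states are merged.

*Proof of Theorems 1 and 2.* The lower bound in Theorem 1 follows from (a) and (c). If $s\le C\sqrt DL^3$, then $D\le CL^6\min\{D,D^2/s^2\}$, and Proposition 1 gives the upper bound. Otherwise we apply Proposition 2 with $m\asymp s/L^3$. Theorem 2 follows from Proposition 1, (a) and (b). ∎

**Remark 1.** The obstruction persists when the components barely overlap. If the means may lie in a ball of radius $4K\Delta$, our proof of (a) and (b) covers every $\Delta\le D^{1/8}$ for which the fraction in parentheses exceeds $C$. At $\Delta=D^{1/8}$, a one-pass algorithm with $\sqrt D/\log D$ bits still needs $cD^{(K-1)/2}$ samples.

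## 5 Conclusions and Discussions

In the unconstrained rate (2), the cost of the dimension and the cost of resolving the components are added. With sublinear memory, a power of the dimension multiplies the resolution cost, and its exponent grows with $K$. In one pass, memory between $CL$ and $\sqrt D/\log D$ bits improves the sample size by at most a constant factor. Above $\sqrt D$, one bit is worth one projected dimension, up to logarithms.

Several questions remain. We have not determined the logarithmic factors in Theorem 1 or the dependence on a growing $K$. The multi-pass tradeoff for $ps>D^{1/4}$ is open. Our hard instances also have unequal weights, and mixtures with equal weights may be easier.

## A Notations and Review of Gaussian Analysis

For tensors of different orders, $\langle T,U\rangle$ contracts all indices of the smaller one and leaves the others free. We write $\|\cdot\|_q$ for the $L^q(\gamma)$ norm and $\Pi_j$ for the projection onto Hermite degree exactly $j$. The following facts are standard (Janson (1997)).

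The Hermite tensors $H_r(x)=\mathbb E(x+\iota Z)^{\otimes r}$ satisfy

$$e^{\langle\xi,x\rangle-\|\xi\|^2/2}=\sum_r\frac{\langle H_r(x),\xi^{\otimes r}\rangle}{r!},\qquad\|\langle W,H_r\rangle\|_2^2\le r!\,\|W\|^2\tag{4}$$

for $W$ of order at least $r$. Comparing coefficients in this generating function gives three identities. For symmetric $T$ of order $r$,

$$\frac{\langle T,g^{\otimes r}\rangle}{r!}=\sum_{a+2k=r}\frac{\langle T,H_a(g)\otimes I^{\otimes k}\rangle}{a!\,k!\,2^k}.\tag{5}$$

For symmetric $U,W$ of orders $d,a$,

$$\langle H_{d+a},U\otimes W\rangle=\sum_l(-1)^ll!\binom dl\binom al\big\langle\langle U,H_{d-l}\rangle,\langle W,H_{a-l}\rangle\big\rangle.\tag{6}$$

For $f=\Pi_if$ and symmetric $T$ of order $d$,

$$f\,\langle T,H_d\rangle=\sum_{a+b=d,\ b\le i}\binom db\,\Pi_{i+a-b}\langle T,H_a\otimes\nabla^bf\rangle.\tag{7}$$

Such an $f$ also satisfies $\|\nabla^bf\|_2^2=b!\binom ib\|f\|_2^2$.

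Hypercontractivity states that a vector-valued $F=\Pi_dF$ satisfies $\|F\|_q\le(q-1)^{d/2}\|F\|_2$ for $q\ge2$. Suppose $\gamma(B)\ge e^{-\ell}$, and let $\mathcal W$ be a set of at most $e^\ell$ unit tensors of order $d$. Hölder's inequality with exponent $1+\ell/d$ then gives

$$\mathbb E\big[\|\langle W,H_d\rangle\|^2\,\big|\,B\big]\le(2e(\ell+d))^d\|W\|^2,\qquad\mathbb E\max_{W\in\mathcal W}\langle W,H_d\rangle^2\le(2e(\ell+d))^d.\tag{8}$$

Both bounds are trivial for $d=0$.

## B Proofs for Section 2

### B.1 Proof of Lemma 1

Index the coordinates by the field $\mathbb F_D$. Let $b(i)$ be the first $\log_2m$ bits of $\xi i$, for a uniform nonzero $\xi$. All buckets have size $D/m$, and two indices collide with probability at most $1/m$. Independently draw 4-wise independent signs $\sigma_i$. Set $A_{b(i),i}=\sigma_i$ and all other entries to zero.

Let the columns of $U$ be an orthonormal basis of the subspace. The $(a,a')$ entry of $U^{\mathrm T}A^{\mathrm T}AU-I$ is

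$$\sum_{i\ne j}\mathbf 1\{b(i)=b(j)\}\,\sigma_i\sigma_jU_{ia}U_{ja'},$$

whose second moment is at most $2/m$. The Frobenius norm thus exceeds $1/2$ with probability at most $8K^2/m\le0.01$. ∎

### B.2 Proof of Lemma 2

For each pair $(l,j)$, fix a line through $y_l$ and $z_j$. Call the pair *bad for* $i\ne j$ if this line passes within $h$ of $z_i$. By hypothesis, each of the $k(k-1)$ pairs is bad for at most one $i$.

If for some $i$ the indices $l$ can be matched to the indices $j\ne i$ without using a pair bad for $i$, we are done. Otherwise Hall's theorem shows that, for every $i$, the pairs bad for $i$ contain an $a\times b$ block with $a+b\ge k$ and $1\le a,b\le k-1$. This block has at least $k-1$ pairs, and counting forces equality for every $i$. The pairs bad for $i$ therefore form exactly one of the following:

- a *row* $\{(l,j):j\ne i\}$, for one $l$;
- a *column* $\{(l,j(i)):1\le l\le k-1\}$, for one $j(i)\ne i$.

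These $k$ sets are disjoint. Since $k\ge3$, two rows cannot share the same $l$, so at least one of the sets is a column. A row for $i'$ avoids column $j$ only if $i'=j$. Hence there is at most one row, so there are at least two distinct columns, and then there is no row at all.

Take a line through $y_1$ and $y_2$, and choose $z_i$ farther than $h$ from it. For some $j'\notin\{i,j(i)\}$, take the line through $z_{j(i)}$ and $z_{j'}$. By hypothesis it is also farther than $h$ from $z_i$. Match the remaining $k-3$ points $y_l$ to the remaining $k-3$ points $z_j$ arbitrarily. None of these pairs is bad for $i$. ∎

### B.3 Proof of Proposition 1

Assume (3) on the span of the means, and put $z_i=z(\mu_i)$. Then $\|z_i\|\le3$ and $\|z_i-z_j\|\ge\Delta/2$.

**Curvature.** We claim that no line passes within $h=\Delta^2/20$ of three lifted means. Otherwise one of them, say $z_2$, lies within $2h$ of the segment joining the other two, $z_1$ and $z_3$. By (3), there is a vector $u$ with $\|u\|\le2$ and $\langle u,A\mu\rangle=\langle\mu_2,\mu\rangle$ on the span. The affine function

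$$F(v,\rho)=\rho-2\langle u,v\rangle+\|\mu_2\|^2$$

is 5-Lipschitz, and $F(z_i)=\|\mu_i-\mu_2\|^2$. It vanishes at $z_2$ and is at least $\Delta^2$ on the segment. This gives $\Delta^2\le10h$, a contradiction.

**Moment gap.** Consider any probability measure supported on $K_0-1$ points $y_l$. If $K_0\ge3$, apply Lemma 2. For each of its lines, take an affine function that vanishes on the line, equals $1$ at $z_i$, and has gradient of norm at most $1/h$. If $K_0=2$, some $z_i$ is at distance at least $\Delta/4$ from $y_1$. We then take two affine functions equal to $1$ at $z_i$, with gradients of norm at most $4/\Delta$, that vanish at $y_1$ and at the other lifted mean respectively.

In both cases the product has degree at most $K-1$ and coefficients $O(\Delta^{-(2K-2)})$. Its integral is $w_i\ge w$ under $\sum_jw_j\delta_{z_j}$ and zero under the other measure. So some moment of degree at most $K-1$ differs by at least $3\tau$, provided the constant in $\tau$ is small. The output is therefore correct whenever every $\hat M_\alpha$ is within $\tau$ of $\sum_jw_jz_j^\alpha$.

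**Variance.** Taylor's formula gives

$$\tilde f_\alpha(\mu+X)=\sum_r\frac{\langle\nabla^rf_\alpha(\mu),H_r(X)\rangle}{r!}.$$

For $X\sim\gamma$ its mean is $f_\alpha(\mu)$. On the unit ball, each coordinate of $z$ has value, gradient and Hessian of norm at most $2\sqrt D$. By the Leibniz rule, $\|\nabla^rf_\alpha(\mu)\|\le CD^{(K-1)/2}$. Thus $\mathbb E\tilde f_\alpha(x)^2\le CD^{K-1}$ by (4).

With $n=CD^{K-1}/\tau^2$, Chebyshev's inequality bounds all sampling errors by $\tau/2$ with probability $0.99$. Rounding adds at most $\tau/2$. By Markov's inequality, all partial sums are at most $CnD^K$ in absolute value with probability $0.99$, so $O(L)$ bits suffice. ∎

## C Proof of Proposition 2

Assume (3). The samples $y$ form a mixture with covariance $I_m$ and $\Delta'$-separated means $\mu_i'$ in the unit ball. Let $\Sigma=\sum_iw_i\mu_i'\mu_i'^{\mathrm T}$ and $\Sigma_V=Q\Sigma Q$. Consider a phase in which the top eigenvalue $\lambda$ of $\Sigma_V$ exceeds $\varepsilon$, and let $v$ be a corresponding unit eigenvector.

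The $l$-th average equals $\Sigma_Vu_l+e_l$, where $\mathbb E\|e_l\|^2\le Cm/N$ and $\mathbb E\langle e_l,v\rangle^2\le C/N$. Put $\kappa=c/(L\sqrt m)$. A uniform unit vector has $|\langle u_0,v\rangle|<\kappa$ with probability $O(\kappa\sqrt m)$. Chebyshev's inequality and a union bound over $O(L^2)$ steps show that, with probability $0.95$, all such phases satisfy

$$|\langle u_0,v\rangle|\ge\kappa,\qquad\|e_l\|\le\varepsilon/10,\qquad|\langle e_l,v\rangle|\le\kappa\varepsilon/10.$$

We store the vectors before normalization, with $O(L)$ bits per coordinate. The resulting errors are at most $e^{-CL}$ and are absorbed in these bounds.

While $\|\Sigma_Vu_l\|\le\lambda/2$, the overlap $|\langle u_l,v\rangle|$ grows by a factor of at least $0.9/0.6$ at each step. So for some $l\le T$ we have $\|\Sigma_Vu_l\|>\lambda/2$. Since $\Sigma_V$ has rank at most $K$,

$$u_l^{\mathrm T}\Sigma_Vu_l\ge\frac{\|\Sigma_Vu_l\|^2}\lambda\ge\frac\lambda4\ge\frac{\operatorname{tr}\Sigma_V}{4K}.$$

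Adding $u_l$ to $V$ lowers $\operatorname{tr}\Sigma_V$ by at least this amount. The trace starts at no more than $1$, so after $O(L)$ phases $\|\Sigma_V\|_{\rm op}\le\varepsilon$.

Then $\|Q\mu_i'\|^2\le\varepsilon/w=\Delta'^2/16$, and the means projected onto $V$ are $\Delta'/2$-separated. As $\dim V=O(L^2)$, Proposition 1 shows that step 3 needs $L^Cw^{-2}\Delta'^{-(4K-4)}$ samples. Step 2 uses $O(L^2N)$ samples and stores $O(L^2)$ vectors. ∎

## D What $s$ Bits Retain about a Gaussian Sample

Let $\mathcal B$ be a partition of $\mathbb R^D$ into at most $2^s$ cells, ignoring null cells. Let $B$ be the cell containing $X\sim\gamma$, and for $r\ge1$ define

$$T_r=\mathbb E[H_r(X)\mid B].$$

For a function $F$ of the cell, write $\|F\|_{\mathcal B}^2=\sum_B\gamma(B)\|F(B)\|^2$. Hypercontractivity is a standard tool for short messages (Gavinsky et al. (2007)). We need a version in which only the free indices cost a power of $s$.

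**Lemma 3.** *If $U$ has order $d=r-a$, then $\|\langle T_r,U\rangle\|_{\mathcal B}\le C^rr^{d/2}(s+r)^{a/2}\|U\|$.*

*Proof.* We may take $U$ symmetric with norm one. Let $\ell_B=-\log\gamma(B)$, and call $B$ *small* if $\ell_B>2s+r$.

On small cells, (8) gives $\|T_r\|^2\le(8e(\ell_B-s))^r$. Since $\mathbb P(\ell_B-s>u)\le e^{-u}$, these cells contribute at most $(8e)^rr!$ to the squared norm, which is within the claimed bound.

For the other cells we use duality. Let $W_B$ be symmetric tensors of order $a$ that vanish on small cells, with $\|W\|_{\mathcal B}\le1$. By (6), Cauchy–Schwarz, (4) and (8),

$$\mathbb E\langle H_r(X),U\otimes W_B\rangle\le\sum_ll!\binom dl\binom al\,r^{(d-l)/2}\big(4e(s+r)\big)^{(a-l)/2}.$$

Now use $l!\le r^{l/2}(s+r)^{l/2}$ and $\sum_l\binom dl\binom al\le2^r$. ∎

**Lemma 4.** *For $0\le a\le r$, let $\Lambda_{r,a}(g)=\sup_{\|U\|\le1}\|\langle T_r,H_a(g)\otimes U\rangle\|_{\mathcal B}$, where $U$ has order $r-a$. For $q\ge2$,*

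$$\|\Lambda_{r,a}\|_q\le C^rr^{(r+a)/2}\big((s+r)\log D+q\big)^{a/2}.$$

The parameters $s$ and $q$ are added here, not multiplied. This matters because we will take $q\asymp s$.

*Proof.* We iterate a matrix Khintchine inequality, as in Haagerup & Pisier (1993), while keeping its two variances apart. For $d_1\times d_2$ matrices $M_l$, let $\sigma_{\rm out}$ be the norm of $u\mapsto(M_lu)_l$, and let $\sigma_{\rm in}$ be the norm of $(u_l)_l\mapsto\sum_lM_lu_l$. Theorem 4.1.1 of Tropp (2015) states that, for independent standard Gaussians $\xi_l$,

$$\mathbb E\Big\|\sum_l\xi_lM_l\Big\|_{\rm op}\le\sqrt{2\ell}\,\max\{\sigma_{\rm out},\sigma_{\rm in}\},\qquad\ell=\log(d_1+d_2).$$

This operator norm is a $\sigma_{\rm in}$-Lipschitz function of $\xi$. By Gaussian concentration, its $L^q$ norm is at most

$$C\sqrt\ell\,\sigma_{\rm out}+C\sqrt{\ell+q}\,\sigma_{\rm in}.\tag{9}$$

The case $a=0$ is Lemma 3. For $a\ge1$, write $g=(g_1+\dots+g_a)/\sqrt a$ with independent $g_i\sim\gamma$. Then $H_a(g)=a^{a/2}\,\mathbb E[g_1\otimes\dots\otimes g_a\mid g]$. By Jensen's inequality, we may replace $H_a(g)$ by $g_1\otimes\dots\otimes g_a$ at the cost of a factor $r^{a/2}$.

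Apply (9) to $g_1,\dots,g_a$ in turn, conditionally on the remaining vectors, and use Minkowski's inequality. Each step moves one index of $T_r$ either to the output or to the input of the operator. The entries of $T_r$ span a space of dimension at most $D^r$, so $\ell\le3r\log D$ throughout.

We obtain $2^a$ terms. By Lemma 3, a term with $v$ indices moved to the output is at most

$$C^r(r\log D)^{v/2}(r\log D+q)^{(a-v)/2}\,r^{(r-v)/2}(s+r)^{v/2}\le C^rr^{r/2}\big((s+r)\log D+q\big)^{a/2}.\qquad∎$$

## E Proof of Theorem 3

### E.1 The Hard Pair

Take nodes $\theta_0=0$, $\theta_1=\epsilon\le1$, and $\theta_j=j$ for $2\le j\le2K-2$. The divided-difference coefficients $\omega_j=\prod_{i\ne j}(\theta_j-\theta_i)^{-1}$ alternate in sign and annihilate polynomials of degree at most $2K-3$. Moreover $|\omega_0|,|\omega_1|\asymp1/\epsilon$, and $|\omega_j|\asymp1$ for $j\ge2$.

Normalize $\sum_j|\omega_j|\delta_{\Delta\theta_j}$ over even $j$ to get $\nu$, and over odd $j$ to get $\nu'$. The two normalizing constants are equal. With $\epsilon=Cw$, these measures have the following properties.

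- They have $K$ and $K-1$ atoms, separation at least $2\Delta$, and weights at least $w$.
- Their moments agree up to order $2K-3$.
- Their absolute moments of each order $r\ge1$ are at most $w\beta^r$, where $\beta=C\Delta$.
- We have $\nu(\{0\})\ge c$.

For part (c) only, we translate both measures by their common mean, which is $O(w\Delta)$. They are then centered, and the first three properties remain true.

For $g\in\mathbb R^D$, let

$$P_g=\int\mathcal N\big(\theta g/\sqrt D,\,I_D\big)\,d\nu(\theta),$$

and define $P_g'$ from $\nu'$. Draw $g\sim\gamma$. The event $\mathcal G=\{\frac12\le\|g\|/\sqrt D\le2\}$ has probability at least $0.99$. On it, all means have norm at most $4K\Delta$ and both mixtures belong to $\mathcal M$.

Given a successful algorithm, we can fix its seed by averaging. This yields a deterministic algorithm whose two final-state laws, averaged over $g$, are at total variation distance at least $0.3$.

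Let $M_r$ be the moments of $\nu$. For any partition, (4) gives

$$\frac{P_g(B)}{\gamma(B)}=1+\sum_{r\ge1}\frac{M_r}{r!\,D^{r/2}}\langle T_r,g^{\otimes r}\rangle.\tag{10}$$

The series is dominated by $C\gamma(B)^{-1/2}e^{\beta^2\|g\|^2/D}$, so it converges in $L^4(\gamma)$.

### E.2 Parts (a), (b) and (d)

For a partition $\mathcal B$, put $\delta_{\mathcal B}(g)=\|(P_g(B)-P_g'(B))/\gamma(B)\|_{\mathcal B}$. Since $P_g\ge c\gamma$, the divergence $\mathrm{KL}(P_g'\|P_g)$ restricted to $\mathcal B$ is at most $C\delta_{\mathcal B}(g)^2$.

**Reduction to one sample.** Call the list of all states the *transcript*. The inputs producing a given transcript form a product set $\prod_tB_t$. Here $B_t$ is determined by the $p$ states entering position $t$ and the $p$ states leaving it. The log-likelihood ratio of the transcript is $\sum_t\log(P_g'(B_t)/P_g(B_t))$.

Fix all samples except $x_t$. As $x_t$ varies, the sets $B_t$ form a partition. It has at most $2^{ps}$ cells, since the states leaving position $t$ then determine the transcript. Let $\mathfrak F_t$ be the family of partitions arising in this way. Integrating first over $x_t$, the divergence between the two transcript laws satisfies

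$$\mathrm{KL}(g)\le C\sum_{t=1}^n\max_{\mathcal B\in\mathfrak F_t}\delta_{\mathcal B}(g)^2.\tag{11}$$

The partitions in $\mathfrak F_t$ use at most $2^{2ps}$ distinct cells in total. If $p=1$, then $|\mathfrak F_t|\le2^s$.

**Low degrees.** Let $S=\sqrt D+s\log D$ in part (a), and $S=\sqrt D+p^2s^2$ in part (b). We will use only that $\beta^2S/D\le c$ and $\Delta\le D^{1/8}$, which also covers Remark 1. Choose an integer $r_0\asymp D^{1/4}$ with $r_0\ge16e\beta^2+2K$. For $r=a+2k\le r_0$, define

$$Y_{a,k}(g)=\max_{\mathcal B\in\mathfrak F_t}\|\langle T_r,H_a(g)\otimes I^{\otimes k}\rangle\|_{\mathcal B}.$$

We claim that

$$\|Y_{a,k}\|_2\le C^rr^{a+k}S^{r/2}.\tag{12}$$

Note first that $\|I^{\otimes k}\|=D^{k/2}\le S^k$.

In part (a), a maximum over $2^s$ partitions costs a factor $\sqrt2$ in $L^{2s}$. Lemma 4 with $q=2s$ then gives (12).

In part (b), normalize the tensor $\langle T_r,I^{\otimes k}\rangle$ on each of the at most $2^{2ps}$ cells where it is nonzero. Call the resulting set $\mathcal W$. By Lemma 3,

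$$Y_{a,k}(g)\le C^rr^k(ps+r)^{a/2}D^{k/2}\max_{W\in\mathcal W}|\langle W,H_a(g)\rangle|.$$

Now (12) follows from (8) and $(ps+r)^2\le CS$.

Expand $\delta_{\mathcal B}$ using (10) and (5). The terms with $r<2K-2$ cancel. Since $r^{a+k}/(a!\,k!)\le e^{2r}$, the terms with $r\le r_0$ contribute to the $L^2$ norm of $\max_{\mathcal B}\delta_{\mathcal B}$ at most

$$\sum_{r\ge2K-2}w\,(C\beta^2S/D)^{r/2}\le Cw\,(\beta^2S/D)^{K-1}.$$

**High degrees.** By (4), $\|\langle T_r,g^{\otimes r}\rangle\|_{\mathcal B}\le\sqrt{r!}\,\|g\|^r$. On $\mathcal G$, the terms with $r>r_0$ therefore contribute at most

$$\sum_{r>r_0}2w\,(4e\beta^2/r)^{r/2}\le Cw\beta^{2K-2}2^{-r_0}\le Cw\,(\beta^2/D)^{K-1}.$$

With (11), this gives $\mathbb E[\mathbf 1_{\mathcal G}\mathrm{KL}(g)]\le Cnw^2(\beta^2S/D)^{2K-2}$. By Pinsker's inequality, a total variation distance of $0.3$ requires the left side to be at least a constant. This proves (a) and (b).

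**Part (d).** Fix the map $A$ as part of the seed. We may assume that its rows are orthonormal. With probability at least $0.99$ we have $\|Ag\|^2\le100m$. On this event, (4) in $\mathbb R^m$ and $\nu(\{0\})\ge c$ bound the divergence of one projected sample by

$$C\sum_{r\ge2K-2}w^2(100\beta^2m/D)^r\le Cw^2(\beta^2m/D)^{2K-2}.$$

Pinsker's inequality again concludes. ∎

### E.3 Part (c)

Now $\nu$ and $\nu'$ are centered. They have the same second moment $M_2$, because $K\ge3$. We show that both final-state laws are close to one reference measure. We may assume $n\le D^2/(w^2\Delta^4)$.

**Step 1: the reference.** Let

$$R=\tfrac12\gamma+\tfrac12\mathcal N\big(0,(1+2M_2/D)I_D\big).$$

This is the average over $g$ of the mixture built from $\frac12\delta_0+\frac14\delta_{\sqrt{2M_2}}+\frac14\delta_{-\sqrt{2M_2}}$. For a partition, set $e_B(g)=(P_g(B)-R(B))/\gamma(B)$. By (10) and (5), with $r=d+2k$,

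$$e_B(g)=\sum_{d+k\ge2}\frac{\kappa_{d,k}}{D^{r/2}d!\,k!\,2^k}\langle T_r,H_d(g)\otimes I^{\otimes k}\rangle,\qquad|\kappa_{d,k}|\le w(2\beta)^r.\tag{13}$$

The terms with $d+k\le1$ vanish because the total masses agree, $M_1=0$, and the second moments agree.

Put $\zeta=10^{-4}/(n+1)$. Let $\rho_t$ be the measure on states obtained by feeding the algorithm samples from $R$, and adding mass $\zeta2^{-s}$ to every state at each time $0,\dots,t$. Its total mass is at most $1+10^{-4}$.

**Step 2: level weights.** Let $\pi_{t,\sigma}(g)$ be the probability of state $\sigma$ at time $t$ under $P_g$. Define

$$W_j(t)=\sum_\sigma\frac{\|\Pi_j\pi_{t,\sigma}\|_2^2}{\rho_t(\sigma)}.$$

Let $J=s+\lceil\log_2(1/\zeta)\rceil\le Cs$, and put $S=J\log D$. Since $\rho_t\ge\zeta2^{-s}$, the memory bound gives

$$\sum_jW_j(t)\le2^J.\tag{14}$$

Each state $\sigma$ determines a partition $\mathcal B_\sigma$ according to the next state. Apply Cauchy–Schwarz to the transitions entering each new state. This gives

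$$W_j(t+1)\le\sum_\sigma\sum_{B\in\mathcal B_\sigma}\frac{\|\Pi_j[\pi_{t,\sigma}\,(R(B)+\gamma(B)e_B)]\|_2^2}{\rho_t(\sigma)R(B)}.$$

The cross terms cancel, because $\sum_B\gamma(B)e_B=0$. As $R\ge\gamma/2$, we obtain

$$W_j(t+1)\le W_j(t)+2\sum_\sigma\frac1{\rho_t(\sigma)}\sum_{B\in\mathcal B_\sigma}\gamma(B)\,\|\Pi_j[\pi_{t,\sigma}e_B]\|_2^2.\tag{15}$$

**Step 3: a recursion for $j\le J$.** For bounded $f$, expand $\Pi_j[fe_B]$ using (13) and (7). The terms are indexed by $(a,b,k)$ with $a+b+k\ge2$ and $a\le j$. Write $r=a+b+2k$, $i=j-a+b$ and $f_i=\Pi_if$. In $L^2$ of $(g,B)$, the corresponding term has norm at most

$$\frac{w(2\beta)^rD^{k/2}}{D^{r/2}\,a!\,b!\,k!}\;\|\Lambda_{r,a}\|_{2J+2}\,\|\nabla^bf_i\|_{2+2/J},$$

by Hölder's inequality. The tensor $\nabla^bf_i$ has Hermite degree $j-a\le J$. Hypercontractivity and $\binom ib\le(j+1)^b$ give

$$\|\nabla^bf_i\|_{2+2/J}\le e\sqrt{b!}\,(j+1)^{b/2}\|f_i\|_2.$$

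Lemma 4 and $(1+r/J)^{a/2}\le e^{r/2}$ give $\|\Lambda_{r,a}\|_{2J+2}\le C^rr^{a+k+b/2}S^{a/2}$. Also $r^{a+k+b/2}\le C^ra!\,k!\sqrt{b!}$. Since $\beta\le1$, the term is at most

$$w\,\eta^{(a+b+k)/2}S^{a/2}(j+1)^{b/2}\|f_i\|_2,\qquad\eta=C\beta^2/D.$$

Minkowski's inequality in (15) now yields

$$W_j(t+1)\le W_j(t)+2w^2\Bigg(\sum_{\substack{a+b+k\ge2\\a\le j}}\eta^{(a+b+k)/2}S^{a/2}(j+1)^{b/2}\sqrt{W_{j-a+b}(t)}\Bigg)^2.\tag{16}$$

**Step 4: solving the recursion.** Let $V_j=S^{j/2}/\sqrt{j!}$ for $j\le J$, and $V_j=V_J$ for $j>J$. As $S\ge4J$, we have $V_J\ge2^J$. Comparing consecutive terms shows that

$$V_i\le V_j\big(S/(j+1)\big)^{(i-j)/2}\qquad(i\ge0,\ j\le J).\tag{17}$$

Set $\vartheta=Cw^2\eta^2S$, and suppose that $n\vartheta\le10^{-4}$. We prove by induction on $t\le n$ that

$$W_j(t)\le V_j(1+\vartheta)^{t(j+1)}\quad\text{for all }j.\tag{18}$$

At $t=0$ we have $W_0\le1$ and $W_j=0$ for $j\ge1$. For $j>J$, (18) always follows from (14).

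For $j\le J$, let $u^2=2\eta\sqrt{S(j+1)}$. Since $s\log D\le D$, we have $u^2\le2\eta S\le C\beta^2\le1/4$. By (17), the induction hypothesis and $(1+\vartheta)^t\le2$, the $(a,b,k)$ summand in (16) is at most

$$u^{a+b+k}\sqrt{V_j(1+\vartheta)^{t(j+1)}}.$$

The sum of $u^{a+b+k}$ over $a+b+k\ge2$ is $O(u^2)$. Therefore

$$W_j(t+1)\le V_j(1+\vartheta)^{t(j+1)}\big(1+Cw^2\eta^2S(j+1)\big)\le V_j(1+\vartheta)^{(t+1)(j+1)},$$

which proves (18).

**Step 5: conclusion.** Let $\bar\pi(\sigma)=\mathbb E_g\pi_{n,\sigma}(g)$. By (18) with $j=0$,

$$\sum_\sigma\frac{(\bar\pi(\sigma)-\rho_n(\sigma))^2}{\rho_n(\sigma)}=W_0(n)-2+\sum_\sigma\rho_n(\sigma)\le3\cdot10^{-4}.$$

Hence $\sum_\sigma|\bar\pi(\sigma)-\rho_n(\sigma)|\le0.02$. The same argument applies to $\nu'$ with the same $\rho_n$. The two final-state laws are thus within $0.02$ in total variation, contradicting Section E.1. We conclude that

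$$n>\frac{10^{-4}}\vartheta\ge\frac{cD^2}{w^2\Delta^4\,s\log D}.\qquad∎$$
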